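\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\uN}{u_{\mathcal N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\en}[1]{|\mkern-2mu|\mkern-2mu|#1|\mkern-2mu|\mkern-2mu|}

\title{Square-Root Reliability: Optimal Functional A Posteriori Error Bounds for Two-Dimensional Navier--Stokes Flows}
\author{Claude}
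\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residuals in a negative Sobolev norm are used to fine-tune and to certify neural approximations of the Navier--Stokes Equations (NSE). The available bounds for the error by this residual either assume that the approximation is close to a regular solution, or carry a constant $\exp(CM^2T/\nu)$. Here $M^2$ bounds the enstrophy, $T$ is the time horizon, and $\nu$ is the viscosity. In this paper, we find the true order of this constant on the two-dimensional torus. For every approximation in the energy space it is at most $C\exp(CM\sqrt{T/\nu})$. In the worst case it is at least $\exp(cM\sqrt{T/\nu})$, even for smooth unforced flows and for approximations that start exactly and stay arbitrarily close. More generally, for vorticity in $L^p$ with $1<p\le2$, the optimal exponent is of order $MT(\nu T)^{-1/p}$, with no logarithmic correction. The upper bound comes from splitting the error into one part estimated by its energy and one part estimated by its vorticity in $L^q$, $q<2$. The same splitting gives a two-sided a posteriori estimate whose exponent is free of $\nu$ and is read off the Fourier coefficients of the approximation. The lower bound concentrates Vishik's unstable vortex at the diffusive scale.
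\end{abstract}

\section{Introduction}

When a flow is predicted by a neural operator, the residual of the prediction is often the only evidence of its accuracy. We study how strong this evidence is for the periodic two-dimensional Navier--Stokes Equations (NSE) at small viscosity $\nu$. The quantity of interest is the \emph{reliability constant}, the largest possible ratio of the error to the residual.

\paragraph{Functional error estimation and its hypotheses.}
\citet{cao} fine-tune a spatiotemporal Fourier neural operator by minimizing the $L^2(0,T;H^{-1})$ norm of its residual. Their main theorem \citep[Theorem 3.1]{cao} states that this norm is efficient, and that it is reliable if the prediction $\uN$ is sufficiently close to a sufficiently regular solution $u$. Its rigorous version also assumes a G\aa rding inequality. These hypotheses involve the unknown $u$, and the size of the constants at high Reynolds number is left open.

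\paragraph{The price of an unconditional bound.}
It is known that closeness can be dispensed with. The uniqueness argument of \citet{lionsprodi} and \citet{lady} gives a reliability constant $C\exp(C\nu^{-1}\int_0^T\|\nabla w\|^2\dd t)$, where $w$ is either $u$ or $\uN$. For the residual norm considered here, this is carried out by \citet[Proposition 2.10]{lemoine}. If the enstrophy is at most $M^2$, the result is $C\exp(CM^2T/\nu)$, and we know of no smaller bound in terms of such data in the a posteriori literature. Estimates based on $\|\nabla u\|_\infty$, such as that of \citet{deryck}, need a norm that the enstrophy balance just fails to control. Bridging this gap by the devices of \citet{yudovich} or \citet{bg} loses a logarithm in the exponent.

\paragraph{A new splitting of the error.}
The energy of the error is amplified by the strain of the flow. Its vorticity is only transported, up to a term containing the vorticity gradient $\nabla\omega$ of the flow. In $L^q$ with $1<q<2$, that term is bounded by $\|\nabla\omega\|_{L^2}$, which is exactly the quantity controlled by the enstrophy balance. However, an $H^{-1}$ residual is too rough to enter an $L^q$ vorticity estimate. We therefore absorb the residual into an Oseen problem, which does not amplify energy, and estimate only the remainder through its vorticity. An antisymmetry of the commutator between curl and convection makes this work for the full nonlinear error equation.

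\paragraph{Worst cases from a concentrated vortex.}
A vortex of radius $\sqrt{\nu T}$ and enstrophy $M^2$ turns about $M\sqrt{T/\nu}$ times before it diffuses. If it is unstable, each turn should multiply the error by a fixed factor. We prove this for the vortex of \citet{vishik}, with a growth rate that is uniform in the number of turns. Related work and the origin of the tools are discussed in Appendix~\ref{app:lit}.

\paragraph{Main contributions.}
\begin{itemize}[leftmargin=1em,itemsep=1pt]
\item \textbf{A two-sided bound with a viscosity-free exponent.} With no closeness or coercivity hypothesis, the exponent is an absolute multiple of $\int_0^T\|\Delta\uN\|\,\dd t$. The classical exponent survives only as a linear prefactor (Theorem~\ref{thm:apost}).
\item \textbf{The optimal reliability constant.} For data of bounded enstrophy, its logarithm has worst-case order $M\sqrt{T/\nu}$, the square root of the classical bound. We obtain the sharp order for vorticity in $L^p$, $1<p\le2$, and the order up to a logarithm for $2<p<\infty$ (Theorem~\ref{thm:sharp}).
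\item \textbf{Fixed data and rough forces.} For one fixed $H^1$ datum the logarithm is $o(\nu^{-1/2})$, and no better rate holds for all such data (Theorem~\ref{thm:fixed}). If the force is controlled only in $H^{-1}$, the classical bound is attained (Theorem~\ref{thm:rough}).
\end{itemize}

\section{Residual Error Estimation for Navier--Stokes Equations}

\subsection{The problem and the estimator}

Let $\HH$ and $\V$ consist of the divergence-free, mean-zero fields in $L^2$ and $H^1$ on $\TT^2=\RR^2/\ZZ^2$. We write $\|\cdot\|$ for the $L^2$ norm and set $\|v\|_\V=\|\nabla v\|$. Elements of $\V'$ are identified with divergence-free, mean-zero distributions. Trajectories belong to $\W:=L^2(0,T;\V)\cap H^1(0,T;\V')\subset C([0,T];\HH)$ and are measured in the energy norm
\[
\en{v}^2:=\sup_{0\le t\le T}\Bigl(\|v(t)\|^2+\nu\int_0^t\|\nabla v\|^2\,\dd s\Bigr).
\]
Define $\langle B(a,b),\phi\rangle:=\int(a\cdot\nabla)b\cdot\phi\,\dd x$ for $\phi\in\V$, and $F(v):=\partial_tv-\nu\Delta v+B(v,v)$. Throughout, $u_0\in\HH$ and $f\in L^2(0,T;\V')$. The NSE
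\begin{equation}\label{eq:nse}
F(u)=f,\qquad u(0)=u_0
\end{equation}
then have a unique solution $u\in\W$, which is smooth if the data are \citep{temam}. Its vorticity is $\omega=\curl u$.

For any $v\in\W$, the residual is $R(v):=f-F(v)$. The estimator and the size of the data are
\[
\eta(v)^2:=\|u_0-v(0)\|^2+\nu^{-1}\|R(v)\|_{L^2\V'}^2,\qquad D^2:=\|u_0\|^2+\nu^{-1}\|f\|_{L^2\V'}^2 .
\]
The $\V'$ norm is the $H^{-1}$ seminorm of the divergence-free part. As in \citet{cao}, it can be evaluated by the Parseval identity.

\subsection{Global and local reliability constants}

Let $\LL_uh:=\partial_th-\nu\Delta h+B(u,h)+B(h,u)$, and define
\begin{equation}\label{eq:K}
K(u):=\sup_{v\in\W\setminus\{u\}}\frac{\en{u-v}}{\eta(v)},\qquad
K_0(u):=\sup_{\substack{h\in\W\setminus\{0\}\\ h(0)=0}}\frac{\en{h}}{\nu^{-1/2}\|\LL_uh\|_{L^2\V'}} .
\end{equation}
Since $R(u-\epsilon h)=\epsilon\LL_uh-\epsilon^2B(h,h)$, letting $\epsilon\to0$ shows that $K_0(u)\le K(u)$. We bound $K$ from above, which covers all approximations. We bound $K_0$ from below, which uses only approximations with exact initial value and arbitrarily small error.

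\section{Optimal A Posteriori Error Bounds}

\subsection{An unconditional two-sided estimate}

For $w\in\W\cap L^2(0,T;H^2)$, put
\[
\Lambda(w):=\int_0^T\|\Delta w\|\,\dd t,\qquad Z(w)^2:=\int_0^T\bigl(\nu^{-1}\|\nabla w\|^2+T\|\Delta w\|^2\bigr)\dd t .
\]
Let $c_0$ and $c_*$ be the constants in $\|v\|_4^2\le c_0\|v\|\|\nabla v\|$ and $\|v\|_4\le c_*\|\curl v\|_{4/3}$ on $\V$.

\begin{theorem}[Reliability and efficiency without closeness]\label{thm:apost}
Let $\uN\in\W$, $e:=u-\uN$ and $\eta:=\eta(\uN)$. If $w\in\{u,\uN\}$ belongs to $L^2(0,T;H^2)$, then
\begin{equation}\label{eq:rel}
\en{e}\le\Bigl(\frac{2D}{\nu}+C\bigl(1+Z(w)^2\bigr)\ee^{c_*\Lambda(w)}\Bigr)\eta
\end{equation}
with an absolute constant $C$. For every $\uN\in\W$, with $G:=1+c_0(D+\en{\uN})/\nu$,
\begin{equation}\label{eq:eff}
\nu^{-1/2}\|\partial_te\|_{L^2\V'}\le\eta+G\en{e},\qquad
\eta\le(1+G)\en{e}+\nu^{-1/2}\|\partial_te\|_{L^2\V'} .
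\end{equation}
\end{theorem}

An approximation with finitely many spatial Fourier modes always lies in $L^2(0,T;H^2)$. With $w=\uN$, the estimator is therefore equivalent to $\en{e}+\nu^{-1/2}\|\partial_te\|_{L^2\V'}$, and the constants involve only $\uN$ and the data. The theorem applies equally on any subinterval of $[0,T]$.

\subsection{The optimal dependence on the Reynolds number}

For $1<p<\infty$ and $M>0$, consider data satisfying
\begin{equation}\label{eq:class}
\|\curl u_0\|_p+\|\curl f\|_{L^1L^p}\le M,\qquad\text{and set}\qquad \Gamma:=\frac{MT}{(\nu T)^{1/p}} .
\end{equation}
The case $p=2$ corresponds to $u_0\in\V$, and then $\Gamma=M\sqrt{T/\nu}$.

\begin{theorem}[Optimal reliability constant]\label{thm:sharp}
Let $\nu T\le1$. There are $c,C>0$, depending only on $p$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item For all data satisfying \eqref{eq:class},
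\[
K(u)\le C\ee^{C\Gamma}\quad\text{if }1<p\le2,\qquad K(u)\le C\ee^{C\Gamma\log(2+\Gamma)}\quad\text{if }2<p<\infty .
\]
\item Whenever $\Gamma\ge C$, some smooth steady solution with data satisfying \eqref{eq:class} has $K_0(u)\ge\ee^{c\Gamma}$.
\item For fixed $M,T$ and every sufficiently small $\nu$, some smooth solution with $f=0$ and $\|\curl u_0\|_p=M$ has $K_0(u)\ge\ee^{c\Gamma}$.
\end{enumerate}
\end{theorem}

The worst data in Theorem~\ref{thm:sharp} depend on $\nu$. Fixing the datum brings a gain, but the gain can be arbitrarily slow.

\begin{theorem}[One datum for all viscosities]\label{thm:fixed}
Fix $T$, let $f=0$, and write $u^\nu$ for the solution of \eqref{eq:nse}. For every $u_0\in\V$, we have $\sqrt\nu\log K(u^\nu)\to0$ as $\nu\to0$. Conversely, for every positive function with $\varepsilon(\nu)\to0$ as $\nu\to0$, there are $u_0\in\V$ and $\nu_j\to0$ such that $\sqrt{\nu_j}\log K_0(u^{\nu_j})\ge\varepsilon(\nu_j)$.
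\end{theorem}

The classical estimate, recalled in \eqref{eq:classical}, gives $K(u)\le\sqrt2\exp(c_0^2D^2/\nu^2)$ for all data. Without information on $\curl f$, its order cannot be lowered.

\begin{theorem}[Forces controlled only in $\V'$]\label{thm:rough}
There are absolute constants $c,C>0$ such that, if $\nu T\le1$, every value $D\ge C\nu$ is realized by a smooth steady solution with $\|\curl u_0\|\le D/\sqrt{\nu T}$ and $K_0(u)\ge\exp(cD^2/\nu^2)$.
\end{theorem}

\paragraph{What the results mean for fine-tuning.}
To guarantee a given error for all data in \eqref{eq:class} with $p=2$, the residual needs of order $\nu^{-1/2}$ additional digits of accuracy, whereas the classical bound asks for order $\nu^{-1}$. This order is also necessary. A closeness assumption does not reduce it, because the lower bounds concern $K_0$. Restricting to spectral approximations of unrestricted resolution does not reduce it, because they are dense in $\W$. A stronger Sobolev norm for the residual does not reduce it either (Remark~\ref{rem:norms}).

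\section{Worst-Case Examples}

\subsection{An unstable vortex}

Call a smooth planar field \emph{circular} if it has the form $\zeta(|x|)x^\perp$, where $x^\perp=(-x_2,x_1)$. Such a field $v$ is odd and divergence-free, and $(v\cdot\nabla)v=-\zeta^2x$ is the gradient of a radial function. Let $k(x)=x^\perp/(2\pi|x|^2)$ be the Biot--Savart kernel. We use the instability theorem of \citet{vishik} in the compactly supported form of \citet[Theorem 2.1, Proposition 2.2, and the proof of Corollary 2.3]{abc}, after a dilation.

\begin{theorem}[Vishik; Albritton, Bru\'e and Colombo]\label{thm:vishik}
There are a circular field $\bar U\in C_c^\infty(\{|x|<1\})$ with vorticity $\bar\Omega$, a number $\lambda$ with $\operatorname{Re}\lambda>0$, and a nonzero compactly supported $\varphi\in L^2(\RR^2;\CC)$ such that
$\lambda\varphi+\bar U\cdot\nabla\varphi+(k*\varphi)\cdot\nabla\bar\Omega=0$ in distributions.
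\end{theorem}

\subsection{Growth over arbitrarily many turns}

Theorem~\ref{thm:vishik} concerns a steady inviscid flow in the plane. We need a viscous, time-dependent flow on the torus $\TT_L^2:=\RR^2/L\ZZ^2$, observed for an arbitrarily long time. We regard $\bar U$ as a field on $\TT^2_L$.

\begin{theorem}[Robust amplification of residuals]\label{thm:robust}
There are absolute constants $\delta\in(0,1)$, $a>0$ and $S_0$ with the following property. Let $0<\mu\le\delta$, $L\ge4/\delta$ and $S\ge S_0$. Let $U$ be a smooth, divergence-free, mean-zero field on $[0,S]\times\TT_L^2$ with
\begin{equation}\label{eq:near}
\sup_{|x|\le1/\delta}|U(t,x)-\bar U(x)|+\|\Delta(U(t)-\bar U)\|\le\delta\qquad(0\le t\le S).
\end{equation}
Then $K_0(U)\ge\mu^{3/4}\ee^{aS}$, where $K_0$ is formed on $\TT_L^2$ with viscosity $\mu$ and final time $S$.
\end{theorem}

All our lower bounds follow from this theorem by scaling. For Theorem~\ref{thm:sharp} the vortex has radius of order $\sqrt{\nu T}$. For Theorem~\ref{thm:fixed} we superpose concentric vortices, one for each $\nu_j$. For Theorem~\ref{thm:rough} the vortex is much smaller, and the force keeps it from diffusing.

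\section{Conclusion and Limitations}

The negative-norm residual is a reliable and efficient estimator for the two-dimensional periodic NSE without any closeness hypothesis. For data of bounded enstrophy, the logarithm of its worst-case reliability constant has exact order $\nu^{-1/2}$. A logarithmic gap remains for vorticity in $L^p$ with $p>2$, and we have not computed the absolute constants numerically. For an individual smooth flow, the exponent $\int_0^T\|\nabla\uN\|_\infty\,\dd t$ can be smaller than ours, and the smaller bound should then be used. The proofs rely on the absence of vortex stretching and of boundaries. They do not address the error made by sampling the residual at finitely many times.

\appendix

\section{Notations}

\begin{center}
\begin{tabular}{cl}
\toprule
\textbf{Notation}&\textbf{Meaning}\\
\midrule
$\|\cdot\|_p$, $\|\cdot\|$& spatial $L^p$ norm (Lebesgue measure), and the case $p=2$\\
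$L^sY$& the Bochner space $L^s(0,T;Y)$\\
$q'$& the conjugate exponent $q/(q-1)$\\
$\curl v$, $\nabla^\perp$& $\partial_1v_2-\partial_2v_1$ and $(-\partial_2,\partial_1)$; $\Delta v=\nabla^\perp\curl v$ if $\nabla\cdot v=0$\\
$\square_L$& the fundamental cell $[-L/2,L/2)^2$ of $\TT^2_L$\\
$c$, $C$& positive constants depending at most on fixed Lebesgue exponents\\
\bottomrule
\end{tabular}
\end{center}

\section{Detailed Literature Review}\label{app:lit}

\paragraph{Residual bounds for NSE.}
The unconditional estimate closest to ours is that of \citet{lemoine}, who use the same residual norm in a space-time least-squares method on bounded domains. Residual bounds for neural approximations are given by \citet{biswas} and \citet{deryck}. Recent work on certification includes \citet{gokavarapu} for reduced-order models and \citet{hsiang} for neural operators. In three dimensions, \citet{ccrt} and \citet{brunk} deduce the existence of a strong solution from a small residual. To our knowledge, none of these works determines the optimal dependence on $\nu$.

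\paragraph{Sensitivity at high Reynolds number.}
\citet{li} bounds the derivative of the solution map in a high Sobolev norm by $\exp(\sigma\sqrt{t/\nu}+\sigma_1t)$. This has the shape of our bound for $p=2$. There, however, $\sigma$ depends on a high Sobolev norm of the solution along the trajectory, which the enstrophy does not control uniformly in $\nu$. \citet{he} use an unstable steady state to separate Euler and Navier--Stokes flows in time $O(\log\nu^{-1})$. \citet{acm} find a threshold, polynomial in $\nu$, for perturbations of a forced self-similar version of Vishik's vortex. They too use a circular background evolved by the heat equation.

\paragraph{Origin of the tools.}
The space $L^{4/3}$ is a customary one for the vorticity equation, see \citet{gallay}. Smoothing estimates independent of the drift go back to the method of \citet{nash}, and the commutator formula in Appendix~\ref{app:upper} is a variant of that of \citet{cet}. The vanishing of enstrophy dissipation for a fixed datum is known \citep{lopes}. Writing the linearized Euler operator as transport plus a compact part is standard, see \citet{abc}, and invariant cones are a standard device of hyperbolic dynamics.

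\section{Auxiliary Lemmas and Proofs}

\paragraph{Scaling.}
For $A,\ell>0$, the substitution
\begin{equation}\label{eq:scale}
u(t,x)=A\ell\,U(At,x/\ell),\qquad L=1/\ell,\quad \mu=\nu/(A\ell^2),\quad S=AT
\end{equation}
turns \eqref{eq:nse} into the same problem on $\TT_L^2$, with viscosity $\mu$ and final time $S$. It leaves $K$, $K_0$, $\Lambda$ and $Z$ unchanged, as well as the ratios of $\en{\cdot}$, $\eta$ and $D$ to the viscosity. The choice $A=1/T$, $\ell=\sqrt{\nu T}$ gives the \emph{normalized problem}, in which viscosity and final time equal $1$ and the bound $M$ in \eqref{eq:class} becomes $\Gamma$.

\paragraph{Standard inequalities.}
Let $1<q<2$ and $1/r=1/q-1/2$, so that $1/r+1/q'=1/2$. For mean-zero $g$ and divergence-free mean-zero $v$, we use the Gagliardo--Nirenberg, Sobolev and Calder\'on--Zygmund inequalities
\begin{gather*}
\|g\|_r\le C\|g\|^{2/r}\|\nabla g\|^{2/q'},\qquad \|g\|\le C\|g\|_q^{2-2/q}\|\nabla g\|_q^{2/q-1},\\
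\|v\|_r\le c_q\|\curl v\|_q,\qquad \|\nabla v\|_s\le C_s\|\curl v\|_s\quad(1<s<\infty),
\end{gather*}
where $c_{4/3}=c_*$ and $C_s\le Cs$ for $s\ge2$. We also use Nash's inequality $\|g\|^2\le C\|g\|_1\|\nabla g\|$. All of them are invariant under dilation, so the constants are the same on every $\TT_L^2$. Since $\|B(a,b)\|_{\V'}\le\|\,|a||b|\,\|$, we have
\begin{equation}\label{eq:B}
\|v\|_{L^4L^4}^2\le c_0\nu^{-1/2}\en{v}^2,\qquad \nu^{-1/2}\|B(a,b)\|_{L^2\V'}\le c_0\nu^{-1}\en{a}\,\en{b}.
\end{equation}

\begin{lemma}[Energy estimates]\label{lem:energy}
If $b,z\in\W$ and $\partial_tz-\nu\Delta z+B(b,z)=g$, then $\en{z}^2\le\|z(0)\|^2+\nu^{-1}\|g\|^2_{L^2\V'}$. In particular $\en{u}\le D$, and $\en{v}\le D+\eta(v)$ for $v\in\W$. Moreover,
\begin{gather}
K(u)\le\sqrt2\exp\Bigl(\frac{c_0^2}{\nu}\int_0^T\|\nabla u\|^2\dd t\Bigr)\le\sqrt2\exp(c_0^2D^2/\nu^2),\label{eq:classical}\\
\bigl|K_0(u)^{-1}-K_0(v)^{-1}\bigr|\le2c_0\nu^{-1}\en{u-v}\qquad(v\in\W).\label{eq:transfer}
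\end{gather}
\end{lemma}

\begin{proof}
For the first claim, test with $z$ and use $\langle B(b,z),z\rangle=0$. The error $e=u-v$ solves
\begin{equation}\label{eq:error}
\partial_te-\nu\Delta e+B(v,e)+B(e,u)=R(v).
\end{equation}
Testing with $e$ and using $|\langle B(e,u),e\rangle|\le c_0\|\nabla u\|\|e\|\|\nabla e\|$ gives
\[
\tfrac{\dd}{\dd t}\|e\|^2+\nu\|\nabla e\|^2\le2\nu^{-1}\|R(v)\|_{\V'}^2+2c_0^2\nu^{-1}\|\nabla u\|^2\|e\|^2 ,
\]
and Gronwall's lemma yields \eqref{eq:classical}. Finally, $K_0(u)^{-1}$ is the infimum of $\nu^{-1/2}\|\LL_uh\|_{L^2\V'}$ over $\en{h}=1$, $h(0)=0$. Hence \eqref{eq:transfer} follows from \eqref{eq:B}.
\end{proof}

\begin{lemma}[Dissipation in $L^q$]\label{lem:diss}
Let $1<q<2$, and let $\theta$ be smooth with mean zero on $\TT_L^2$. Then $I(\theta):=-\int|\theta|^{q-1}\sgn\theta\,\Delta\theta\,\dd x$ is nonnegative, and $\|\theta\|_{2q}^{2q}\le C\|\theta\|_q^q\,I(\theta)$.
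\end{lemma}

\begin{proof}
By dilation we may take $L=1$. The functions $\beta_\epsilon(x)=x(x^2+\epsilon)^{(q-2)/2}$ and $\gamma_\epsilon(x)=x(x^2+\epsilon)^{(q-2)/4}$ satisfy $\beta_\epsilon'\ge(q-1)(\gamma_\epsilon')^2$. Hence $-\int\beta_\epsilon(\theta)\Delta\theta\ge(q-1)\|\nabla\gamma_\epsilon(\theta)\|^2$. Letting $\epsilon\to0$, we find that $g:=|\theta|^{q/2}\sgn\theta$ lies in $H^1$ and $(q-1)\|\nabla g\|^2\le I(\theta)$.

Let $\bar g$ be the mean of $g$, and let $s=1+2/q<3$. Since $\int|g|^{s-1}\sgn g=\int\theta=0$, the convex function $\kappa\mapsto\|g-\kappa\|_s^s$ is minimal at $\kappa=0$. Thus $|\bar g|\le\|g\|_s\le\|g-\bar g\|_s\le\|g-\bar g\|_4$. It follows that $\|g\|_4^4\le16\|g-\bar g\|_4^4\le C\|g\|^2\|\nabla g\|^2$, which gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:apost}}

The next lemma is the core of the upper bounds. For $q$ and $r$ as above, set
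\[
Z_q(w):=\|\Delta w\|_{L^qL^2}+\|\nabla w\|_{L^2L^r}+\|\nabla w\|_{L^qL^{q'}} .
\]

\begin{lemma}[Energy--vorticity splitting]\label{lem:key}
Let $\nu=T=1$ on $\TT^2_L$. Let $b,w\in\W$ with $Z_q(w)<\infty$, and put $d^2:=\|b(0)-w(0)\|^2+\|F(b)-F(w)\|_{L^2\V'}^2$. Then, with $C=C(q)$,
\[
\en{b-w}\le C\bigl(1+Z_q(w)^2\bigr)\exp\bigl(c_q\Lambda(w)+Cd^2\bigr)\,d .
\]
\end{lemma}

\begin{proof}
Reflection in time followed by mollification approximates $b$ in $\W$, and approximates $w$ both in $\W$ and in the norms defining $Z_q$. The map $F:\W\to L^2\V'$ is continuous by \eqref{eq:B}. We may therefore assume that $b$ and $w$ are smooth.

\emph{Step 1: the splitting.} Write $e:=b-w=z+y$, where $z$ is the smooth solution of the linear problem
\[
\partial_tz-\Delta z+B(b,z)=F(b)-F(w),\qquad z(0)=e(0).
\]
By Lemma~\ref{lem:energy} and the Gagliardo--Nirenberg inequality,
\begin{equation}\label{eq:z}
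\en{z}\le d,\qquad \|z\|_{L^{q'}L^r}\le Cd .
\end{equation}
Since $F(b)-F(w)=\partial_te-\Delta e+B(b,e)+B(e,w)$, the remainder solves
\begin{equation}\label{eq:y}
\partial_ty-\Delta y+B(b,y)+B(e,w)=0,\qquad y(0)=0 .
\end{equation}

\emph{Step 2: the vorticity of the remainder.} For vector fields $v$ and $\tilde v$,
\[
\curl\bigl((v\cdot\nabla)\tilde v\bigr)=v\cdot\nabla\curl\tilde v+Q(v,\tilde v),\qquad Q(v,\tilde v):=\partial_1v\cdot\nabla\tilde v_2-\partial_2v\cdot\nabla\tilde v_1 .
\]
We have $|Q(v,\tilde v)|\le|\nabla v||\nabla\tilde v|$ and $Q(v,v)=(\nabla\cdot v)\curl v$. So $Q$ is antisymmetric on divergence-free fields. With $b=w+z+y$ and $e=z+y$, this gives
\[
Q(b,y)+Q(e,w)=Q(z,y)+Q(z,w).
\]
The terms containing $\nabla w$ and $\nabla y$ together have cancelled. Thus $\theta:=\curl y$ satisfies
\begin{equation}\label{eq:theta}
\partial_t\theta+b\cdot\nabla\theta-\Delta\theta=-y\cdot\nabla\curl w-\bigl[z\cdot\nabla\curl w+Q(z,w)\bigr]-Q(z,y).
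\end{equation}

\emph{Step 3: the $L^q$ estimate.} Let $Y:=\|\theta\|_q$. The first term on the right of \eqref{eq:theta} has $L^q$ norm at most $\|y\|_r\|\Delta w\|\le c_q\|\Delta w\|Y$. The bracket has $L^q$ norm at most
\[
\sigma:=\|z\|_r\|\Delta w\|+\|\nabla z\|\|\nabla w\|_r,\qquad\text{and}\qquad\int_0^1\sigma\,\dd t\le CZ_q(w)\,d
\]
by \eqref{eq:z}. For the last term, the H\"older and Calder\'on--Zygmund inequalities and Lemma~\ref{lem:diss} give
\[
\int|Q(z,y)||\theta|^{q-1}\dd x\le\|\nabla z\|\|\nabla y\|_{2q}\|\theta\|_{2q}^{q-1}\le C\|\nabla z\|\|\theta\|_{2q}^q\le I(\theta)+C\|\nabla z\|^2Y^q .
\]
Multiply \eqref{eq:theta} by $|\theta|^{q-1}\sgn\theta$ and integrate. The transport term vanishes and $I(\theta)$ is absorbed, so
\[
Y'\le\bigl(c_q\|\Delta w\|+C\|\nabla z\|^2\bigr)Y+\sigma\qquad\text{wherever }Y>0 .
\]
As $Y$ is continuous and $Y(0)=0$, Gronwall's lemma and \eqref{eq:z} yield
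\begin{equation}\label{eq:Y}
\sup_tY\le CZ_q(w)\exp\bigl(c_q\Lambda(w)+Cd^2\bigr)\,d .
\end{equation}

\emph{Step 4: return to the energy norm.} Testing \eqref{eq:y} with $y$ gives $\en{y}^2\le2\|(e\cdot\nabla)w\|_{L^1L^2}\en{y}$. Hence, by \eqref{eq:z} and $\|y\|_r\le c_qY$,
\[
\en{y}\le2\|e\|_{L^{q'}L^r}\|\nabla w\|_{L^qL^{q'}}\le C\bigl(d+\sup_tY\bigr)Z_q(w).
\]
Together with \eqref{eq:z} and \eqref{eq:Y}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apost}]
Pass to the normalized problem. If $\eta\ge1$, Lemma~\ref{lem:energy} gives $\en{e}\le2D+\eta\le(2D+1)\eta$. If $\eta\le1$, apply Lemma~\ref{lem:key} with $\{b,w\}=\{u,\uN\}$, $d=\eta$ and $q=4/3$. Then $r=q'=4$, and $Z_{4/3}(w)\le CZ(w)$ because $\|\nabla w\|_4^2\le C\|\nabla w\|\|\Delta w\|$. This proves \eqref{eq:rel}. By \eqref{eq:error} and \eqref{eq:B}, we have $\|R(\uN)-\partial_te\|_{L^2\V'}\le G\en{e}$. Since $\|e(0)\|\le\en{e}$, both inequalities in \eqref{eq:eff} follow.
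\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}(i)}\label{app:upper}

We work with the normalized problem, so $L\ge1$. We may assume that the data are smooth. Indeed, mollification, after extending $f$ by zero in time, preserves \eqref{eq:class}. For fixed $v$, both $\eta(v)$ and $\en{u-v}$ pass to the limit, the latter by \eqref{eq:classical}.

\begin{lemma}[Vorticity bounds that are linear in the data]\label{lem:apriori}
We have $\|\omega\|_{L^\infty L^p}\le\Gamma$. If $s\ge p$, $m\ge1$ and $\alpha:=m(1/p-1/s)<1$, then $\|\omega\|_{L^mL^s}\le C\Gamma/(1-\alpha)$ with an absolute constant $C$. If $1<q<p\le2$, then $Z_q(u)\le C(p,q)\Gamma$.
\end{lemma}

\begin{proof}
Let $E(t,t')$ be the solution operator of $\partial_t+u\cdot\nabla-\Delta$. It is a contraction on every Lebesgue space, and it commutes with the projection $\Pi$ onto mean-zero functions. Duhamel's formula
\begin{equation}\label{eq:duh}
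\omega(t)=E(t,0)\curl u_0+\int_0^tE(t,t')\curl f(t')\,\dd t'
\end{equation}
gives the first claim.

For $g(t)=E(t,t')\Pi\phi$, Nash's inequality gives $\frac{\dd}{\dd t}\|g\|^2=-2\|\nabla g\|^2\le-c\|g\|^4/\|\phi\|_1^2$. So $E(t,t')\Pi$ maps $L^1$ to $L^2$ with norm at most $C(t-t')^{-1/2}$. The adjoint equation has the same form, so the same bound holds from $L^2$ to $L^\infty$. Composition and interpolation give
\[
\|E(t,t')\Pi\phi\|_s\le C(t-t')^{1/s-1/p}\|\phi\|_p
\]
with an absolute constant. The second claim follows from \eqref{eq:duh} and Minkowski's inequality.

Now let $1<q<p\le2$. The pairs $(m,s)=(2,r)$ and $(q,q')$ have $\alpha=1-2(1/q-1/p)$ and $\alpha=1-q(1-1/p)$, both less than $1$. This bounds the last two terms of $Z_q(u)$. For the first term, consider the interval $(t'+\tau,t'+2\tau)\cap(0,1)$. By H\"older's inequality and the energy identity, the $L^qL^2$ norm of $\nabla g$ on this interval is at most
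\[
\tau^{1/q-1/2}\|g(t'+\tau)\|\le C\tau^{1/q-1/p}\|\phi\|_p .
\]
Summing over $\tau=2^{-j}$, $j\ge1$, gives $\|\nabla g\|_{L^q(t',1;L^2)}\le C\|\phi\|_p$. By \eqref{eq:duh} and Minkowski's inequality, $\|\Delta u\|_{L^qL^2}=\|\nabla\omega\|_{L^qL^2}\le C\Gamma$.
\end{proof}

Let $v\in\W$, $e=u-v$ and $\eta=\eta(v)$. We distinguish three cases.

\paragraph{The case $p\le2$, $\eta\le1$.}
Apply Lemma~\ref{lem:key} with $w=u$, $b=v$ and $q=(1+p)/2$. Since $\Lambda(u)\le Z_q(u)\le C\Gamma$, we obtain $\en{e}\le C\ee^{C\Gamma}\eta$.

\paragraph{The case $p\le2$, $\eta>1$.}
The number $D$ is not controlled by $\Gamma$, so we compare both $u$ and $v$ with a mollification of $u$. Fix a smooth probability density $\chi$ supported in the unit disc, and set $\bar u=\chi*u$. Since $L\ge1$, we have $\|\nabla\bar u\|_\infty\le C\|\nabla u\|_p\le C\Gamma$.

For $|h|\le2$, the increment $g-g(\cdot-h)$ and its gradient both have $L^p$ norm at most $2\|\nabla g\|_p$. By the Gagliardo--Nirenberg inequality, its $L^2$ norm is at most $C\|\nabla g\|_p$. Lemma~\ref{lem:apriori} also gives $\|\nabla u\|_{L^2L^2}\le C\Gamma$. Therefore
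\begin{equation}\label{eq:incr}
\sup_{|h|\le2}\en{u-u(\cdot-h)}+\en{u-\bar u}+\|f-\chi*f\|_{L^1L^2}\le C\Gamma .
\end{equation}
We have $F(\bar u)=\chi*f-\nabla\cdot\Sigma$ in $\V'$, where
\[
\Sigma:=\chi*(u\otimes u)-\bar u\otimes\bar u=\frac12\iint\chi(h)\chi(h')\bigl(u(\cdot-h)-u(\cdot-h')\bigr)^{\otimes2}\dd h\,\dd h' .
\]
By \eqref{eq:B} and \eqref{eq:incr}, $\|\Sigma\|_{L^2L^2}\le C\Gamma^2$. The difference $\bar e=v-\bar u$ has $\|\bar e(0)\|\le\eta+C\Gamma$ and solves
\[
\partial_t\bar e-\Delta\bar e+B(v,\bar e)+B(\bar e,\bar u)=-R(v)+\nabla\cdot\Sigma+(f-\chi*f).
\]
Testing with $\bar e$ gives
\[
\tfrac{\dd}{\dd t}\|\bar e\|^2+\|\nabla\bar e\|^2\le C\Gamma\|\bar e\|^2+\bigl(\|R(v)\|_{\V'}+\|\Sigma\|\bigr)^2+2\|f-\chi*f\|\,\en{\bar e}.
\]
The Gronwall and Young inequalities yield $\en{\bar e}\le C\ee^{C\Gamma}(\eta+\Gamma+\Gamma^2)$. With \eqref{eq:incr} and $\eta>1$, we again obtain $\en{e}\le C\ee^{C\Gamma}\eta$.

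\paragraph{The case $p>2$.}
Here we follow \citet{yudovich}. For $s\ge p$, interpolation between $L^2$ and $L^4$ gives $\|e\|_{2s'}^2\le c_0^{2/s}\|e\|^{2/s'}\|\nabla e\|^{2/s}$. Testing \eqref{eq:error} with $e$ and applying Young's inequality, we get
\[
\tfrac{\dd}{\dd t}\|e\|^2+\|\nabla e\|^2\le2\|R(v)\|_{\V'}^2+\bigl(C\|\nabla u\|_s\bigr)^{s'}\|e\|^2
\]
with $C$ independent of $s$. Since $s'(1/p-1/s)\le1/2$, Lemma~\ref{lem:apriori} gives $\|\nabla u\|_{L^{s'}L^s}\le Cs\Gamma$. Thus $K(u)\le C\exp((Cs\Gamma)^{s'})$. For $s=p+\log(2+\Gamma)$ the factor $(Cs\Gamma)^{1/(s-1)}$ is bounded, and the claim follows.\qed

\subsection{Proof of Theorem \ref{thm:robust}}

Let $X=L^{4/3}(\RR^2;\CC)$. In Steps 1--3, $\|\cdot\|_X$ denotes both its norm and the operator norm.

\paragraph{Step 1: the inviscid evolution.}
Let $\bar E(t)$ be transport by $\bar U$. It is a strongly continuous group of isometries of $X$, and so is its adjoint on $L^4$. The operator $\bar J\theta:=-(k*\theta)\cdot\nabla\bar\Omega$ is compact on $X$, because $\theta\mapsto k*\theta$ is bounded into $W^{1,4/3}(\{|x|<1\})$. The linearized Euler evolution is given by the Dyson series
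\begin{equation}\label{eq:dyson}
\bar\Phi(t)=\bar E(t)+\sum_{j\ge1}\int_{0<t_1<\dots<t_j<t}\bar E(t-t_j)\bar J\,\bar E(t_j-t_{j-1})\cdots\bar J\,\bar E(t_1)\,\dd t_1\cdots\dd t_j .
\end{equation}
The integrands are compact and norm continuous, so $\bar\Phi(1)$ is an isometry plus a compact operator. By the analytic Fredholm theorem, its spectrum outside the closed unit disc consists of isolated points. By Theorem~\ref{thm:vishik}, $\varphi\in X$ and $\bar\Phi(1)\varphi=\ee^\lambda\varphi$. Hence the spectral radius $\rho$ exceeds $1$.

Let $P$ be the Riesz projection for the finitely many spectral points of modulus $\rho$. The rest of the spectrum lies in a strictly smaller disc. By the spectral radius formula, there are $1<\rho_1<\rho_2<\rho$ such that, for all large integers $\tau$,
\[
\|\bar\Phi(\tau)\theta\|_X\ge\rho_2^\tau\|\theta\|_X\ \text{ on }\operatorname{ran}P,\qquad
\|\bar\Phi(\tau)\theta\|_X\le\rho_1^\tau\|\theta\|_X\ \text{ on }\ker P .
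\]
Put $\beta=6(1+\|P\|_X)$, and fix such a $\tau$ with $\rho_2^\tau-\beta\ge\rho_1^\tau+\beta$.

\paragraph{Step 2: comparison over one interval of length $\tau$.}
Let $k_L$ be the Biot--Savart kernel of $\TT_L^2$, and let $J(t)\theta:=-(k_L*\theta)\cdot\nabla\curl U(t)$. Let $E(t,s)$ and $\Phi(t,s)$ be the solution operators on $\TT^2_L$ of
\[
\partial_t\theta+U\cdot\nabla\theta-\mu\Delta\theta=0\qquad\text{and}\qquad\partial_t\theta+U\cdot\nabla\theta-\mu\Delta\theta=J(t)\theta .
\]
These operators act on $X$ by restricting the input to $\square_L$ and extending the output by zero. Then $\|E(t,s)\|_X\le1$. We claim that, if $\delta$ is small enough,
\begin{equation}\label{eq:three}
\|\Phi(t+\tau,t)-\bar\Phi(\tau)\|_X\le3\qquad(0\le t\le S-\tau).
\end{equation}
The hypotheses are invariant under time translation, and $\|E(\tau,0)-\bar E(\tau)\|_X\le2$. It therefore suffices to prove that
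\begin{equation}\label{eq:conv}
\Phi(\tau,0)-E(\tau,0)\longrightarrow\bar\Phi(\tau)-\bar E(\tau)\quad\text{in operator norm}
\end{equation}
along every sequence of triples $(\mu,L,U)$ that satisfy the hypotheses on $[0,\tau]$ with $\delta\to0$.

First, $J(t)\to\bar J$ in norm, uniformly in $t$. Indeed, $\|k_L*\theta\|_4\le C\|\theta\|_{4/3}$, so by \eqref{eq:near} replacing $\curl U$ with $\bar\Omega$ changes $J(t)$ by at most $C\delta$. Next, $k_L(x)=L^{-1}k_1(x/L)$, and $k_1-k$ is bounded on $[-3/4,3/4]^2$. Thus $|(k_L-k)(x-x')|\le C/L$ for $|x|\le1$ and $x'\in\square_L$. For $|x|\le1$, the periodic and planar velocities induced by $\theta\in X$ therefore differ by at most
\[
\Bigl(CL^{-1}|\square_L|^{1/4}+\|k\|_{L^4(\{|x'|\ge L/4\})}\Bigr)\|\theta\|_X\le CL^{-1/2}\|\theta\|_X .
\]
Hence $\|J(t)-\bar J\|_X\le C(\delta+L^{-1/2})$.

Second, $E(t,s)\to\bar E(t-s)$ strongly on $X$. For $\phi\in C_c^\infty(\RR^2)$, the function $g(t)=\bar E(t-s)\phi$ is smooth and supported in a fixed disc. It solves the equation defining $E$ with the source $(U-\bar U)\cdot\nabla g-\mu\Delta g$, which tends to zero in $X$ uniformly on $[s,\tau]$. Since $E$ is a contraction, $E(t,s)\phi\to g(t)$, and density gives strong convergence. The same argument for the backward equation shows that the adjoints converge strongly on $L^4$.

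As $\bar J$ is compact, these two facts imply that $E(t,s)J(s)\to\bar E(t-s)\bar J$ and $J(t)E(t,0)\to\bar J\bar E(t)$ in norm, and likewise $E(t,s)J(s)E(s,0)\to\bar E(t-s)\bar J\bar E(s)$. So every integrand of order $j\ge1$ in the Dyson series of $\Phi(\tau,0)$ converges in norm to its counterpart in \eqref{eq:dyson}. It is bounded by $C^j$ on a simplex of volume $\tau^j/j!$. Dominated convergence proves \eqref{eq:conv}, and hence \eqref{eq:three}.

\paragraph{Step 3: an invariant cone.}
Let $\mathcal C:=\{\theta\in X:\|(1-P)\theta\|_X\le\|P\theta\|_X\}$, and let $\Psi=\Phi(t+\tau,t)$. For $\theta\in\mathcal C$ we have $\|\theta\|_X\le2\|P\theta\|_X$, so \eqref{eq:three} gives
\[
\|P\Psi\theta\|_X\ge(\rho_2^\tau-\beta)\|P\theta\|_X,\qquad\|(1-P)\Psi\theta\|_X\le(\rho_1^\tau+\beta)\|P\theta\|_X .
\]
By the choice of $\tau$, we have $\Psi\theta\in\mathcal C$ and $\|P\Psi\theta\|_X\ge2\|P\theta\|_X$.

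The space $\Delta C_c^\infty(\RR^2;\CC)$ is dense in $X$, since a harmonic function in $L^4(\RR^2)$ vanishes. The cone has nonempty interior, so we can fix $\psi_0\in C_c^\infty$ with $0\ne\Delta\psi_0\in\mathcal C$. Decrease $\delta$ so that $\psi_0$ is supported in $\{|x|\le1/\delta\}$. Then $\theta(t):=\Phi(t,0)\Delta\psi_0$ satisfies $\|\theta(j\tau)\|_{4/3}\ge c2^j$ for all integers $0\le j\le S/\tau$.

\paragraph{Step 4: the test function.}
Let $\xi$ solve $\LL_U\xi=0$ with $\xi(0)=\xi_0:=\nabla^\perp\psi_0$. By the antisymmetry of $Q$, its vorticity is $\theta$, so $\xi=k_L*\theta$. Take $j=\lfloor S/\tau\rfloor$. Duhamel's formula and the bound $\|\Delta U\|\le C$ give
\[
c2^j\le\|\Delta\psi_0\|_{4/3}+\int_0^S\|\xi\|_4\|\Delta U\|\,\dd t\le C+CS^{3/4}\|\xi\|_{L^4L^4}.
\]
Thus $\|\xi\|_{L^4L^4}\ge cS^{-3/4}2^{S/\tau}$ for large $S$. The equation has real coefficients, so after taking real or imaginary parts we may assume that $\psi_0$ and $\xi$ are real.

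Set $h(t):=\xi(t)-(1-t)_+\xi_0$. Then $h\in\W$, $h(0)=0$, and $\LL_Uh=0$ for $t>1$. For $t<1$,
\begin{equation}\label{eq:Lh}
\LL_Uh=\xi_0+(1-t)\bigl(\mu\Delta\xi_0-B(U,\xi_0)-B(\xi_0,U)\bigr).
\end{equation}
Since $\|\xi_0\|_{\V'}\le\|\psi_0\|$ and $|U|\le C$ on the support of $\xi_0$, we have $\|\LL_Uh\|_{L^2\V'}\le C$. By \eqref{eq:B}, $\en{h}\ge c\mu^{1/4}(\|\xi\|_{L^4L^4}-C)$. Hence $K_0(U)\ge c\mu^{3/4}S^{-3/4}2^{S/\tau}$ for large $S$. All constants are independent of $\mu$, $L$, $S$ and $U$. The theorem follows with $a=(\log2)/(2\tau)$ and $S_0$ large.\qed

\subsection{Proofs of Theorem \ref{thm:sharp}(ii) and Theorem \ref{thm:rough}}

For $\ell\le\delta/4$, the circular field $u=A\ell\,\bar U(x/\ell)$ on $\TT^2$ has $B(u,u)=0$ in $\V'$. It is thus a smooth steady solution with force $f=-\nu\Delta u$. Under \eqref{eq:scale} it becomes $U=\bar U$, which satisfies \eqref{eq:near}. Note that $\mu S=\nu T/\ell^2$.

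\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Take $\ell=\delta\sqrt{\nu T}/4$. The left side of \eqref{eq:class} equals $A\ell^{2/p}(\|\bar\Omega\|_p+16\delta^{-2}\|\Delta\bar\Omega\|_p)$, and we choose $A$ to make it equal to $M$. Then $S=c_1\Gamma$ with $c_1=c_1(p)>0$, and $\mu=16/(\delta^2S)$. For large $\Gamma$, Theorem~\ref{thm:robust} applies and gives $K_0(u)\ge\mu^{3/4}\ee^{aS}\ge\ee^{aS/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
For large $S$, take $A=S/T$ and $\ell^2=\nu T/(\delta S)$. Then $\mu=\delta$ and $\ell\le\delta/4$, so $K_0(u)\ge\delta^{3/4}\ee^{aS}$. Moreover,
\[
D^2=\|u\|^2+\nu T\|\nabla u\|^2=\nu^2\delta^{-2}\bigl(\|\bar U\|^2+\delta S\|\nabla\bar U\|^2\bigr).
\]
The first equality gives $\|\curl u_0\|\le D/\sqrt{\nu T}$. The second shows that every large value of $D/\nu$ occurs, with $S\ge cD^2/\nu^2$.
\end{proof}

\begin{remark}[Other norms and the initial error]\label{rem:norms}
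\upshape
For $U=\bar U$, the right side of \eqref{eq:Lh} is represented by a field with fixed compact support and bounded spatial derivatives of every order. For fixed $M$ and $T$, undoing the scaling in Theorem~\ref{thm:sharp}(ii) changes its norms only by powers of $\nu$. The lower bound $\ee^{c\Gamma}$ therefore persists for small $\nu$ if the residual is measured in $L^\infty(0,T;H^n)$ with any fixed $n$. Similarly, the approximations $u-\epsilon\xi$, with $\xi$ rescaled, have residual $O(\epsilon^2)$. They show that a factor $\ee^{c\Gamma}$ is also needed in front of the initial error, in any fixed Sobolev norm.
\end{remark}

\subsection{Proofs of Theorem \ref{thm:sharp}(iii) and Theorem \ref{thm:fixed}}

Theorem~\ref{thm:sharp}(iii) is the case $b=0$, $m=M$ of the next lemma.

\begin{lemma}[Inserting an unforced vortex]\label{lem:insert}
Fix $1<p<\infty$, $T,m>0$, and a circular field $b\in C_c^\infty(\{|x|<1/4\})$. For every sufficiently small $\nu$, there is a circular $\phi\in C_c^\infty(\{|x|<1/4\})$ with $\|\curl\phi\|_p=m$ such that the solution with $u_0=b+\phi$ and $f=0$ satisfies
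\[
\log K_0(u)\ge c\,mT(\nu T)^{-1/p}.
\]
The constant $c>0$ depends only on $p$.
\end{lemma}

\begin{proof}
Set
\[
\kappa:=\frac{\delta}{2(\|\Delta\bar U\|_\infty+\|\Delta^2\bar U\|)},\qquad\ell:=\sqrt{\nu T/\kappa},\qquad A:=\frac{m\,\ell^{-2/p}}{\|\bar\Omega\|_p},\qquad\phi:=A\ell\,\bar U(\cdot/\ell).
\]
Then $\mu S=\kappa$ and $S=c_1(p)\,mT(\nu T)^{-1/p}$. As $\nu\to0$, we have $A,L,S\to\infty$ and $\mu\to0$. Let $\tilde u(t)=\ee^{\nu t\Delta}u_0$ be the periodic heat flow.

\emph{The heat flow amplifies residuals.} Under \eqref{eq:scale}, the part of $\tilde u$ coming from $\phi$ becomes $\ee^{\mu t\Delta}\bar U$. By the choice of $\kappa$, its difference from $\bar U$ contributes at most $\delta/2$ to the left side of \eqref{eq:near}. The part coming from $b$ is odd, so it vanishes at the origin. After scaling, it is bounded by $A^{-1}\|\nabla b\|_\infty|x|$, and its Laplacian has $L^2$ norm at most $A^{-1}\|\Delta b\|$. So \eqref{eq:near} holds for small $\nu$, and $K_0(\tilde u)\ge\mu^{3/4}\ee^{aS}$.

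\emph{The heat flow is exponentially close to $u$.} Let $v$ be the planar heat flow of $u_0$, and put $v_n=v(t,\cdot+n)$, so that $\tilde u=\sum_{n\in\ZZ^2}v_n$. The field $v$ is circular and rapidly decreasing. Hence $\sum_n(v_n\cdot\nabla)v_n$ is the gradient of a periodic function, and
\[
R(\tilde u)=-\nabla\cdot\sum_{n\ne n'}v_n\otimes v_{n'}\quad\text{in }\V'.
\]
For $x\in\square_1$ and $n\ne0$, the point $x+n$ is at distance at least $|n|_\infty/4$ from the support of $u_0$. For $\nu T\le1$, the Gaussian kernel thus gives $W:=\sum_{n\ne0}|v_n|\le C\|u_0\|\ee^{-c/(\nu T)}$ on $[0,T]\times\square_1$. The double sum is bounded there by $2|v|W+W^2$. Also, $\|u_0\|\le C\|\curl u_0\|_p\le C(\|\curl b\|_p+m)$. Consequently $\eta(\tilde u)\le\ee^{-2c_2/\nu}$ for small $\nu$, where $c_2>0$ does not depend on $\nu$.

By Theorem~\ref{thm:sharp}(i), $K(u)\le\ee^{o(1/\nu)}$. Therefore $\en{u-\tilde u}\le\ee^{-c_2/\nu}$ for small $\nu$. Since $S=o(1/\nu)$, inequality \eqref{eq:transfer} yields, for small $\nu$,
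\[
K_0(u)^{-1}\le\mu^{-3/4}\ee^{-aS}+2c_0\nu^{-1}\ee^{-c_2/\nu}\le\ee^{-aS/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $u_0\in\V$ and $\omega_0=\curl u_0$. The enstrophy identity reads
\[
\|\omega^\nu(t)\|^2+2\nu\int_0^t\|\Delta u^\nu\|^2\dd s=\|\omega_0\|^2 .
\]
We recall why the dissipation term tends to zero. The fields $u^\nu$ are bounded in $L^\infty\V$, and their time derivatives are bounded in $L^\infty\V'$. So every sequence $\nu\to0$ has a subsequence along which $u^\nu$ converges in $C([0,T];\HH)$ and $\omega^\nu(t)\rightharpoonup\omega(t)$ in $L^2$ for every $t$. The limit $\omega\in L^\infty L^2$ is transported by a divergence-free field in $L^\infty H^1$. Such solutions are renormalized and conserve their $L^2$ norm \citep{dl}. Thus $\liminf\|\omega^\nu(T)\|\ge\|\omega_0\|$, and $\nu\int_0^T\|\Delta u^\nu\|^2\dd t\to0$.

It follows that $\Lambda(u^\nu)=o(\nu^{-1/2})$ and $Z(u^\nu)^2=O(\nu^{-1})$. By \eqref{eq:rel} with $w=u^\nu$, we get $\log K(u^\nu)\le o(\nu^{-1/2})$. Taking for $v$ the solution with another initial value shows that $K(u^\nu)\ge1$. This proves the first statement.

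For the second, start with $b_0=0$ and $m_1=1$. Given $b_{j-1}$ and $m_j$, choose $\nu_j<1/j$ so small that Lemma~\ref{lem:insert} applies with $p=2$, $b=b_{j-1}$, $m=m_j$, and that $\varepsilon(\nu_j)<c\,m_j\sqrt T$. Let $\phi_j$ be the resulting vortex, and set $b_j=b_{j-1}+\phi_j$. The datum $b_j$ satisfies
\[
\sqrt{\nu_j}\log K_0(u^{\nu_j})>\varepsilon(\nu_j).
\]
By \eqref{eq:classical} and \eqref{eq:transfer}, there is $r_j>0$ such that this holds for every datum with $\|u_0-b_j\|_\V\le r_j$. Put $m_{j+1}=\frac12\min(m_j,r_j)$. Then $u_0:=\sum_j\phi_j$ converges in $\V$, and $\|u_0-b_j\|_\V\le2m_{j+1}\le r_j$ for every $j$.
\end{proof}

\end{document}
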